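# Coarse-to-Fine Detection of Analytic Shapes in Linear Time under Arbitrary Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Indexing, the first stage of multiclass shape detection, lists every class/pose pair whose score reaches a threshold. Suppose the shapes are closed contours from a fixed compact real-analytic family, scaled to an $n\times n$ window and at least one pixel apart. Score each contour by its number of edges in excess of a local background, estimated over $w$ pixels, and take thresholds of at least $\varepsilon n$. We prove that, after preprocessing which does not involve the image, a coarse-to-fine search computes the exact index in $(w/\varepsilon)^C n^2$ operations *for every image*. The constant $C$ depends on the family, but the exponent of $n$ is two however many class and pose parameters there are. No statistical model of the background is used. The search keeps the spread of its features fixed and doubles the length of the arcs it tests. Its analysis rests on a covering theorem: the high-contrast arcs of all lengths lie close to a set of curves whose total length is at most proportional to the number of pixels.

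**Index Terms**—Shape detection, multiple classes, spread edges, coarse-to-fine search, worst-case computation, Hough transform.

## 1 INTRODUCTION

We study how much computation is needed to find all instances of many shapes, in many poses, in a cluttered image. Amit, Geman, and Fan [1] require that no instance be missed, and identify the tradeoff between discrimination and computation as the central issue. With $d$ parameters for class and pose, an $n\times n$ window holds up to about $n^d$ distinguishable templates. Trying them all is discriminating but expensive, and testing many at once appears to sacrifice discrimination.

We show that for analytic contours of fixed local contrast there is asymptotically no tradeoff. The answer given by trying every template can be obtained for a constant multiple of the cost of reading the image.

### 1.1 Indexing

The coarse-to-fine (CTF) search of [1] groups class/pose pairs into bins. If the contours in a bin fill a band of width $\ell$, its test counts edges which have been *spread*, or locally ORed, over $\ell$ pixels.

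Such tests can saturate. Put edges of every type at the pixels $(i,j)$ with $i+2j\equiv0\pmod 5$. Every horizontal, vertical, or diagonal strip of five pixels then contains an edge, so no test with spread five or more rejects anything. On an independent background of fixed density $q$, the same happens with high probability once the spread exceeds $C(\log n)/q$. In either case, $n^{d-o(1)}$ bins are visited.

### 1.2 Local Contrast

Our tests hold the spread below one pixel. A coarse bin consists of all shapes which nearly coincide along a *short arc*, and bins are refined by lengthening the arc. Nothing is missed, because an arc of high average contrast has a half of high average contrast.

The difficulty is to bound the number of surviving bins. Each arc has several continuations, and there are about $\log n$ doublings. We prove that no image can sustain this branching. The only property of the data we use is that edges are counted relative to their local frequency, which can be arranged for any image by a subtraction.

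### 1.3 New Directions

There are three results, each for a fixed compact real-analytic family and a contrast threshold $\varepsilon$.

- **Exact indexing.** For closed contours at least one pixel apart, the index is computed in time linear in the number of pixels, after offline preprocessing (Theorem 1). Examples are circles, ellipses of bounded eccentricity, and regular contours with a fixed number of Fourier descriptors under a compact set of projective poses. For shapes assembled from separate strokes, the cost is multiplied by the number of entries which share a stroke.
- **Partial shapes.** At the same cost, the search finds the high-contrast arcs over all dyadic intervals down to one pixel (Theorem 2).
- **A limit on clutter.** All these arcs lie near curves of total length $O(n^2)$ pixels (Theorem 3).

All bounds are polynomial in $1/\varepsilon$.

Section 2 reviews related work. Section 3 describes the shapes, Section 4 the strategy, and Section 5 the data. The theorems are stated in Section 6. The search is analyzed in Section 7 and applied to whole shapes in Section 8. Section 9 discusses sharpness and limitations. The covering theorem is proved in the Appendix.

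## 2 RELATED WORK

**CTF Search.** Pose hierarchies with no missed detections were developed in [13] and extended to multiple classes in [1], from which we take the indexing problem and the use of spreading to secure invariance. Blanchard and Geman [5] prove optimality results for mean cost, assuming tests which are independent under the background hypothesis. Branch-and-bound over poses [8] also misses nothing, but its savings depend on the image.

**Hough Transforms and Multiscale Sums.** A Hough accumulator [12], [4] has about $n^d$ cells, hence $n^3$ for circles and $n^5$ for ellipses. Assembling long sums from approximate half-sums is the basis of fast Radon transforms [6], [7], and we borrow that device. Multiscale curve detectors have been analyzed under random noise [2], [18]. We know of no earlier method which lists all high-contrast circles or ellipses in linear time on every image.

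**List Decoding.** Pruning a search and bounding its survivors by a list-size inequality is a familiar scheme; in [17] the inequality is Parseval's. Arora and Khot [3] study the listing of polynomials which approximately fit a point set, and show that lists can be superpolynomial in the degree. Here the family is fixed and the resolution grows.

**Averages over Curves.** The closest results to Theorem 3 are local smoothing estimates, due to Wolff [20] for circles and to Chen, Guo, and Yang [11, Proposition 5.2] for multiparameter families; see also [15], [21]. Under a curvature condition, these give a bound $n^{1+o(1)}$ on the number of distinct full-length curves along which a bounded function of frequency $n$ has a large average. That such curves are rare is therefore not new. Our search needs a bound without the factor $n^{o(1)}$, for all lengths simultaneously, and for possibly degenerate families. We prove this directly.

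**Tools.** We use a maximal function of Peetre's type [19], a recursion in the style of good-$\lambda$ inequalities [9], and the Noetherian argument for analytic families found in [14]. Discarding points with many bad scales and then counting through the remaining scales follows an idea of Jones [16].

## 3 SHAPE DETECTION

Let $n$ be a power of two. The horizontal coordinate $x\in[0,1]$ is a fraction of the window width, and the vertical coordinate is measured in pixels.

### 3.1 Strokes

Fix a compact set $\Omega\subset\mathbb R^d$, not necessarily connected, and a function $\varphi$ which is real-analytic near $\Omega\times[0,1]$. Let

$$\mathcal F=\{x\mapsto n\varphi(\omega,x)+t:\ \omega\in\Omega,\ t\in\mathbb R\}.$$

No curvature or identifiability condition is imposed. Positive constants $c,C$ depend only on the family and may change from line to line; $\asymp$ denotes equality up to such constants. Fix a constant $\Lambda\ge1$ with $|f'|\le\Lambda n$ on $\mathcal F$.

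A *stroke* is a pair $(K,f)$, where $K\subset[0,1]$ is an interval and $f\in\mathcal F$. An *arc* is a stroke whose interval is dyadic. Write $\|h\|_J=\sup_J|h|$ and $\operatorname{osc}_Jh=\sup_Jh-\inf_Jh$. Diameters "on $J$" refer to $\|\cdot\|_J$.

**Lemma 1.** *There is an integer $k\ge1$ such that the following hold for all $h=f-g$ with $f,g\in\mathcal F$, and all intervals $J'\subset J\subset[0,1]$.*

*(a) For every $x\in J$,*
$$\operatorname{osc}_Jh\asymp\sum_{i=1}^k|J|^i|h^{(i)}(x)|,\qquad \|h\|_J\asymp\sum_{i=0}^k|J|^i|h^{(i)}(x)|.$$

*(b) $\operatorname{osc}_{J'}h\le C(|J'|/|J|)\operatorname{osc}_Jh$ and $\|h\|_J\le C(|J|/|J'|)^k\|h\|_{J'}$.*

*(c) For $r\le R$, a subset of $\mathcal F$ of diameter at most $R$ on $J$ splits into at most $C(R/r)^{k+1}$ parts of diameter at most $r$.*

*(d) If $V=\operatorname{osc}_Jh\ge1$, and a continuous function $P$ and one of its primitives are both bounded by $H$ on $h(J)$, then*
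$$\Big|\frac1{|J|}\int_JP(h(x))\,dx\Big|\le CHV^{-1/(4k)}.$$

*The same constants serve for every dilate $r\mathcal F$, $r>0$.*

The proof is in Section A.1.

### 3.2 Dictionaries

A *chart* specifies a window, the axis which plays the role of $x$, and a feature type, such as an edge orientation. A *dictionary* is a finite set of class/pose pairs $\theta$. Each consists of at most $m$ strokes, and each stroke belongs to one of at most $m$ charts.

The *ambiguity* $a$ is the largest number of entries having strokes in one chart whose functions are pairwise within one pixel on $[0,1]$.

The main example is a *contour dictionary*. Let $z(\omega,u)\in[0,1]^2$ be real-analytic and periodic in $u$, with $\partial_uz\ne0$ and $\omega$ in a compact set. The entries are any contours $nz(\omega,\cdot)$ whose pairwise Hausdorff distances are at least one pixel.

To obtain charts, divide the square into $N$ vertical strips, and also into $N$ horizontal ones, where $N$ is a large fixed power of two. Rescale the width of each strip to $[0,1]$. Cut each contour into boundedly many pieces, each lying in one strip and having slope at most 2 as a graph across that strip.

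By compactness and the analytic implicit function theorem, each piece continues as a graph across its whole strip when $N$ is large. This graph depends analytically on $\omega$, on a point of the piece, and on the offset of the strip from that point. The pieces are therefore strokes from a family as in Section 3.1.

## 4 OVERVIEW OF THE COMPUTATIONAL STRATEGY

- **Normalization.** The local background is subtracted from each feature map.
- **Bins.** Over each dyadic interval, strokes which agree to a fraction of a pixel are grouped together.
- **Search.** Whenever a bin passes its test, its continuations over the interval of twice the length are tested. Partial sums are stored and reused.
- **Verification.** The surviving long arcs select a short list of entries, which are scored exactly.

## 5 DATA MODEL

Fix $w\ge1$. An *evidence map* is a function $F:[0,1]\times\mathbb R\to[-1,1]$ which is constant on each cell $[i/n,(i+1)/n)\times[j,j+1)$, vanishes unless $0\le y<n$, and satisfies

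$$\Big|\int_{y_1}^{y_2}F(x,y)\,dy\Big|\le w\quad\text{for all }x,y_1,y_2.\tag{1}$$

A strip with $n/N$ columns takes this form when each column is repeated $N$ times.

Condition (1) places no restriction on the image. Given any binary edge map $X$, divide each column into blocks of $w$ pixels, let $\bar X$ be the block mean, and put $F=X-\bar X$. Vertical differences of gray levels in $[0,1]$ are another example, with $w=1$.

The *contrast* of an arc is

$$M_F(J,f)=\frac1{|J|}\int_JF(x,f(x))\,dx.$$

If a fraction $p$ of an arc lies on edges, and the local edge frequency along it is at most $q$, its contrast is at least $p-q$.

Each chart has its own evidence map. The *score* of an entry and the *index* are

$$S(\theta)=\sum_{(K,f)\in\theta}\int_KF(x,f(x))\,dx,\qquad \mathcal D=\{\theta:S(\theta)\ge\tau_\theta\},$$

where each stroke uses the map of its chart. Up to normalization, $S$ is the edge count of [1] with a locally estimated background removed.

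## 6 INDEXING

Let $0<\varepsilon\le1/2$ and $\kappa=w/\varepsilon$. We count arithmetic operations, comparisons, and table lookups. As in [1], the hierarchy is built beforehand. For a dictionary, the tables have size polynomial in $n$, $m$, $1/\varepsilon$, and the number of entries.

**Theorem 1.** *Suppose that $\tau_\theta\ge\varepsilon$ for all $\theta$. After preprocessing which is independent of the image, a deterministic algorithm computes $\mathcal D$ exactly, for all evidence maps, in at most*
$$a\,(m\kappa)^C\,n^2$$
*operations. Moreover, $|\mathcal D|\le a(m\kappa)^Cn$. For a contour dictionary, $a\le C$.*

Define the *spread evidence*

$$F^s(x,y)=\max_{|t|\le s}F(x,y+t),\qquad s=c_0\varepsilon,$$

where $c_0\le1/4$ is an absolute constant chosen in Section A.5.

**Theorem 2.** *Let $\mathcal F_0\subset\mathcal F$. Given the hierarchy of Section 7.1 for $\mathcal F_0$, the search takes at most $\kappa^Cn^2$ operations on any evidence map. It reports bins of arcs, each of diameter at most $s$, such that:*

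1. *every arc $(J,f)$ with $f\in\mathcal F_0$, $|J|\ge\varepsilon/(4n)$, and $M_F(J,f)\ge\varepsilon$ lies in a reported bin;*
2. *every arc in a reported bin has $M_{F^s}(J,f)\ge\varepsilon$.*

**Theorem 3.** *For every evidence map there is a collection $\mathcal C$ of arcs with*
$$\sum_{(I,g)\in\mathcal C}|I|\le\kappa^Cn$$
*and the following property. Whenever $M_{F^s}(J,f)\ge\varepsilon$, some $(I,g)\in\mathcal C$ satisfies $J\subset I$ and $\|f-g\|_J\le\kappa^C$.*

An interval $I$ spans $n|I|$ columns, so $\mathcal C$ has total length at most $\kappa^Cn^2$ in pixels. The algorithm never needs to construct $\mathcal C$.

## 7 CTF SEARCH

We deduce Theorem 2 from Theorem 3.

### 7.1 The Hierarchy

Let $2^D$ be the least power of two which is at least $4\Lambda n/s$. For $0\le j\le D$, level $j$ consists of the dyadic intervals of length $2^{j-D}$. Its tolerance is

$$\eta_j=\frac{s}{8(j+1)^2},\qquad\text{so that}\quad\sum_j\eta_j<\frac s4.$$

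Let $J$ be at level $j$, with left endpoint $x_J$. Partition $\mathcal F_0$ into *bins over $J$* by rounding the vector $(|J|^if^{(i)}(x_J))_{0\le i\le k}$ to a grid of mesh $c\eta_j$. By Lemma 1(a), each bin has diameter at most $\eta_j$ on $J$. Also, a set of diameter at most $R$, where $R\ge\eta_j$, meets at most

$$C(R/\eta_j)^{k+1}\tag{2}$$

bins. Choose a representative $f_B$ in each bin $B$.

The two *halves* of $B$ are the bins containing $f_B$ over the two halves of $J$. The *extensions* of $B$ are the bins over the parent of $J$ which share a function with $B$. By Lemma 1(b) and (2), there are at most $C$ extensions.

### 7.2 Bin Tests

At level zero, put $U(B)=F^{s/2}(x_J,f_B(x_J))$, a maximum over at most two pixels. At higher levels, let $U(B)$ be the mean of $U$ over the two halves of $B$. The bin *passes* if $U(B)\ge\varepsilon$.

For every $f\in B$,

$$M_F(J,f)\le U(B)\le M_{F^s}(J,f).\tag{3}$$

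Indeed, repeated halving expresses $U(B)$ as an average of values $U(B_0)$, one for each level-zero interval $J_0\subset J$. Following the chain of representatives gives

$$|f(x)-f_{B_0}(x_{J_0})|\le\sum_i\eta_i+\Lambda n2^{-D}\le s/2\qquad(x\in J_0).$$

Since $J_0$ lies in one column, $F(x,f(x))\le U(B_0)\le F^s(x,f(x))$ on $J_0$. Averaging proves (3).

### 7.3 Multilevel Search

Begin by testing all level-zero bins with $f_B(x_J)\in[-1,n+1]$; the others have value zero. Whenever a tested bin passes, report it and test those of its extensions not yet tested. Compute $U$ recursively, storing every value the first time it is needed.

Assertion 2 of Theorem 2 follows from (3). For assertion 1, note that $2^{-D}\le\varepsilon/(4n)$. If $M_F(J,f)\ge\varepsilon$, the same holds for one half of $J$, and so on down to level zero. By (3), the bins containing $f$ over these intervals all pass. The lowest is tested initially, and each of the others extends the one below it. Hence all are reported.

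### 7.4 Computation

The cost is proportional to the number of bins whose value is computed. By (2), there are at most $C2^Dn\,s^{-(k+1)}\le\kappa^Cn^2$ initial bins.

Every other evaluated bin arises from a reported bin $B$, over some $J$, by taking one extension and then zero or more halves. By (3) and Theorem 3, there is $(I,g)\in\mathcal C$ with $J\subset I$ and $\|f_B-g\|_J\le R=\kappa^C$.

The evaluated bin lies over a subinterval of the parent of $I$ (of $I$ itself if $I=[0,1]$). On that subinterval it is within $CR$ of $g$, by Lemma 1(b) and $\sum\eta_i<1$. By (2), the number of such bins is at most

$$\sum_{(I,g)\in\mathcal C}\ \sum_{j\ge0}\frac{2|I|}{2^{j-D}}\,C\Big(\frac R{\eta_j}\Big)^{k+1}\le\kappa^Cn^2\sum_{j\ge0}\frac{(j+1)^{2k+2}}{2^j}.$$

The last series converges, which proves Theorem 2. $\square$

## 8 FROM ARCS TO SHAPES: RESOLVING AMBIGUITIES

We now prove Theorem 1.

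### 8.1 Candidates

Let $\ell$ be the power of two in $(\varepsilon/(8m),\varepsilon/(4m)]$. In each chart, run the search with threshold $\varepsilon/(2m)$, taking $\mathcal F_0$ to be the functions which the dictionary uses there. Call an entry a *candidate* if one of its functions belongs to a reported bin over an interval of length $\ell$. Candidates are read from a precomputed table.

If $\theta\in\mathcal D$, one of its strokes $(K,f)$ has integral at least $\varepsilon/m$. The dyadic intervals of length $\ell$ inside $K$ cover all of $K$ except a length at most $2\ell\le\varepsilon/(2m)$. One of them therefore has contrast at least $\varepsilon/(2m)$, and $\theta$ is a candidate.

By assertion 2 and Theorem 3, each function in a reported bin of length $\ell$ is within $(m\kappa)^C$, on that interval, of a covering arc $(I,g)$ with $|I|\ge\ell$. There are at most $(m\kappa)^Cn$ such covering arcs. By Lemma 1(b) and (c), these functions fall into at most $(m\kappa)^Cn$ sets of diameter at most one on $[0,1]$. Hence there are at most $a(m\kappa)^Cn$ candidates.

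Each candidate is retrieved at most $m/\ell$ times. Its score is a linear form in at most $Cmn$ pixel values, with precomputed coefficients. Scoring all candidates yields $\mathcal D$ within the stated cost.

### 8.2 Closed Contours

It remains to show that $a\le C$ for a contour dictionary. Suppose two contours have functions $f,g$ in the same chart with $\|f-g\|_{[0,1]}\le\delta$. Rescale the picture to the unit square. By Lemma 1(a), the two graphs and their derivatives differ by at most $C\delta/n$ across the strip.

Let $Z_1,Z_2$ be the unit-speed parametrizations of the contours which start at the left ends of these graphs and enter the strip. The arc-length functions of the graphs differ by at most $C\delta/n$ and have derivatives at least one. Thus

$$|Z_1(t)-Z_2(t)|\le C\delta/n\qquad(0\le t\le1/N).$$

Let $\ell_{\max}\ge1$ bound the lengths of the contours. On $[0,\ell_{\max}]$, unit-speed parametrizations of either orientation depend analytically on $\omega$ and the starting point. Lemma 1(b), applied to their coordinates, extends the last estimate to all of $[0,\ell_{\max}]$ with a larger constant.

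The two contours are therefore within $C\delta$ pixels in Hausdorff distance. For a small constant $\delta$, they must be the same entry. By Lemma 1(c), a set of diameter one splits into at most $C$ sets of diameter $\delta$, so $a\le C$. $\square$

## 9 DISCUSSION

For a fixed analytic family of contours and fixed local contrast, neither clutter nor the number of class/pose pairs forces more than a bounded amount of online work per pixel. Simple examples show which parts of this statement cannot be improved.

- **The powers of $n$.** Consider horizontal lines. The map equal to $(-1)^j$ on row $j$ has $n/2$ lines of contrast one. A deterministic algorithm which reads fewer than $n^2/8$ pixels of the zero map leaves some pair of adjacent rows unread in three quarters of the columns. Placing $+1$ and $-1$ there produces a missed detection.
- **Normalization.** Without (1), we could take $F=1$ throughout the window, and every arc inside it would have contrast one.
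- **Dependence on contrast.** Place independent random signs in the even rows and their negatives in the rows above. Among polynomials of degree $k$ with slope at most $1/10$ pixel per column, there are order $n^{k+1}$ distinct curves. Each has contrast at least $cn^{-1/2}$ with probability at least $c$. The exponent of $\kappa$ must therefore be at least $2k$.
- **Analyticity.** A bound on $r$ derivatives of $\varphi$ would not suffice. On the striped map above, such a curve can move between rows 0 and 2 within an interval of length $Cn^{-1/r}$. This gives $\exp(cn^{1/r})$ distinct curves of contrast at least $1/2$.

The results are asymptotic. The constants in our proof are large, they depend on the family, and we report no experiments. For alphabets in which many characters share a straight stroke, the ambiguity can also be large. Finally, we have treated only indexing. The competition among overlapping detections in [1] would start from the list provided by Theorem 1.

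## APPENDIX

The idea behind Theorem 3 is to follow an arc and average the evidence along its vertical translates. As the arc is repeatedly halved, these profiles form a martingale, so they change substantially at only a few scales. At any other scale the evidence resembles stripes parallel to the arc, and an arc which cuts across many stripes has little contrast. High-contrast arcs can thus part company at only a few scales.

### A.1 Proof of Lemma 1

Put $h_i=\partial_x^i(\varphi(\omega,x)-\varphi(\omega',x))$. The ring of real-analytic germs at any point of $\Omega\times\Omega\times[0,1]$ is Noetherian. Hence, near that point, some $h_{k+1}$ is a combination of $h_1,\dots,h_k$ with analytic coefficients. Differentiation gives such a relation for every larger $k$. By compactness, one $k$ serves everywhere:

$$|h^{(k+1)}|\le C\sum_{i=1}^k|h^{(i)}|.\tag{4}$$

This inequality is preserved by multiplying $h$ by a constant and by rescaling a subinterval to $[0,1]$. So take $J=[0,1]$.

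By (4) and Gronwall's inequality, the values of $\sum_{i=1}^k|h^{(i)}|$ at any two points are comparable. This gives the upper bound for the oscillation in (a). If the lower bound failed, there would be functions satisfying (4) with $h(0)=0$, with this sum equal to one at zero, and with oscillation tending to zero. They are bounded in $C^{k+1}$, so a subsequence tends to zero in $C^k$, a contradiction. The estimate for $\|h\|_J$ follows. Parts (b) and (c) are immediate from (a).

For (d), note that $|h^{(i)}|\le CV$ for $1\le i\le k+1$. By (a), $[0,1]$ splits into at most $C$ intervals, on each of which $|h^{(i)}|\ge cV$ for some $1\le i\le k$. The standard sublevel estimate [10] says that if $|u^{(r)}|\ge1$ on an interval, with $r\ge1$, then $|\{|u|\le\delta\}|\le C_r\delta^{1/r}$ there. Consequently,

$$|\{|h'|\le V^{3/4}\}|\le CV^{-1/(4k)}.$$

Cut $[0,1]$ into $\lceil V^{1/2}\rceil$ equal pieces. Those contained in this set contribute at most $CHV^{-1/(4k)}$. Any other piece contains a point $x_0$ with $|h'(x_0)|>V^{3/4}$. With $Q$ the given primitive,

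$$P(h)=\frac{(Q\circ h)'}{h'(x_0)}+P(h)\Big(1-\frac{h'}{h'(x_0)}\Big).$$

Since $|h''|\le CV$, the integral over the piece is at most $CHV^{-3/4}$ in absolute value. Summing proves (d). $\square$

### A.2 Profiles

Until Section A.5, let $G(x,y)$ be real, bounded, and piecewise constant in $x$. Assume that $G(x,\cdot)$ has Fourier transform supported in $1\le|\xi|\le4$, and write $M=M_G$. We use only Lemma 1 and the closure of $\mathcal F$ under adding constants.

Choose a Schwartz function $\chi$ such that the Fourier transform of $\chi'$ equals one near this frequency set. Every bounded $u$ with this spectrum satisfies $u=u*\chi'$, so $u*\chi$ is a primitive of $u$. With $\mathcal H=L^2(dt/(1+t^2))$, the Cauchy–Schwarz inequality gives

$$|u'(t)|=|u*\chi''(t)|\le C(1+|t|)\|u\|_{\mathcal H}.\tag{5}$$

Set $\alpha=1/(8k)$. For arcs $v=(J,f)$ and $v'=(J',g)$ with $J'\subset J$, define

$$\nu(v,v')=\frac{|J|}{|J'|}\big(1+\|f-g\|_{J'}\big),\qquad M^*(v)=\sup_{v'}\frac{|M(v')|}{\nu(v,v')^\alpha}.$$

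Since $\nu(v,v'')\le\nu(v,v')\nu(v',v'')$, we have

$$M^*(v')\le\nu(v,v')^\alpha M^*(v).\tag{6}$$

In particular, halving an arc multiplies $M^*$ by at most $2^\alpha$.

The *profile* of $(J,g)$ is $P_J(t)=M(J,g+t)$. It has the same spectral support as $G$, and $\|P_J\|_{\mathcal H}\le CM^*(J,g)$ because $\alpha<1/2$. If $J_1,J_2$ are the halves of $J$, then $P_J=(P_{J_1}+P_{J_2})/2$. Put

$$\Delta(J,g)=\|P_{J_1}-P_J\|_{\mathcal H},\qquad \beta(J,g)=\sum_{J'\subset J}\Big(\frac{|J'|}{|J|}\Big)^2\Delta(J',g).$$

All intervals here and below are dyadic.

**Lemma 2.** *Let $\mathcal T(I,g,H)$ consist of those $J\subset I$ such that $M^*(J',g)\le H$ whenever $J\subset J'\subset I$. Then*
$$\sum_{J\in\mathcal T(I,g,H)}|J|\,\beta(J,g)^2\le CH^2|I|.$$

**Proof.** Let $\mathcal T_i$ be the set of intervals at most $i$ generations below a member of $\mathcal T=\mathcal T(I,g,H)$. It is closed under taking ancestors within $I$. By (6), the halves of its members have profiles of norm at most $C2^{\alpha i}H$. The identity

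$$|J|\Delta(J,g)^2=|J_1|\|P_{J_1}\|_{\mathcal H}^2+|J_2|\|P_{J_2}\|_{\mathcal H}^2-|J|\|P_J\|_{\mathcal H}^2$$

telescopes over finite subtrees. Therefore $\sum_{\mathcal T_i}|J|\Delta(J,g)^2\le C4^{\alpha i}H^2|I|$.

Now $\beta(J,g)=\sum_i2^{-i}b_i(J)$, where $b_i(J)$ is the mean of $\Delta$ over the $i$th generation below $J$. By Jensen's inequality, $\sum_{\mathcal T}|J|b_i(J)^2\le C4^{\alpha i}H^2|I|$. Minkowski's inequality finishes the proof. $\square$

Call an arc *$\lambda$-sharp* if $|M|\ge\lambda/2$ and $M^*\le16\lambda$.

**Lemma 3.** *There is a constant $A\ge2$ with the following property. If $(J,f)$ is $\lambda$-sharp, $\operatorname{osc}_J(f-g)\ge A$, and $\|f-g\|_J\le R$, then $\beta(J,g)\ge c\lambda R^{-2}$.*

**Proof.** Let $h=f-g$ and $V=\operatorname{osc}_Jh$, and use the profiles of $g$. Let $J_i(x)$ be the interval containing $x$ which lies $i$ generations below $J$. Put

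$$Y_i=\frac1{|J|}\int_JP_{J_i(x)}(h(x))\,dx.$$

Since $G$ is Lipschitz in $y$, we have $Y_i\to M(J,f)$.

Consider an interval $J'$ of generation $i$, and let $u=P_{J'_1}-P_{J'}$. Its contribution to $Y_{i+1}-Y_i$ is $|J'|/(2|J|)$ times the difference between the means of $u\circ h$ on its two halves. By (5) and Lemma 1(b), this difference is at most $CR\,\Delta(J',g)\cdot R|J'|/|J|$. Summing,

$$|M(J,f)-Y_0|\le CR^2\beta(J,g).$$

For $t\in h(J)$ and any real $t'$, sharpness gives

$$|P_J(t+t')|\le16\lambda\big(1+\|h-t-t'\|_J\big)^\alpha\le16\lambda(1+V+|t'|)^\alpha.$$

Thus $P_J$ and its primitive $P_J*\chi$ are bounded by $C\lambda V^\alpha$ on $h(J)$. By Lemma 1(d), $|Y_0|\le C\lambda V^{-\alpha}$, which is at most $\lambda/4$ if $A$ is large. Since $|M(J,f)|\ge\lambda/2$, the lemma follows. $\square$

Call a collection of arcs *separated* if $\|f-g\|_I>3A$ for any two distinct members $(I,f)$, $(I',g)$ with $I\subset I'$.

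**Lemma 4.** *There is a constant $c_1>0$ with the following property. Consider a separated collection of arcs $(I_f,f)$ whose intervals all contain $E$ and whose functions have diameter at most one on $E$. Suppose each $(J,f)$ with $E\subset J\subset I_f$ is $\lambda$-sharp. Suppose also that, for each $f$, at most $b$ of these intervals satisfy $\beta(J,f)\ge c_1\lambda$. Then the collection has at most $C^b$ members.*

**Proof.** Let $E=E_0\subset E_1\subset\dots\subset E_e=[0,1]$ be the successive ancestors of $E$. For distinct members, let $\sigma(f,g)$ be the least $j$ with $\|f-g\|_{E_j}>3A$. By separation, it exists and $E_\sigma\subset I_f\cap I_g$. Also $\sigma\ge1$.

On $E_\sigma$, the difference $f-g$ has oscillation at least $A$ and, by Lemma 1(b), norm at most $CA$. Lemma 3, applied to the sharp arc $(E_\sigma,g)$, gives $\beta(E_\sigma,f)\ge c_1\lambda$; this defines $c_1$. Hence each $\sigma(f,\cdot)$ takes at most $b$ values.

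We show by induction on $b$ that a subcollection with this last property has at most $C^b$ members. The case $b=0$ is trivial. Otherwise, let $j$ be the minimum of $\sigma$ on the subcollection, and choose a pair attaining it.

Every $f$ is more than $3A/2$ away on $E_j$ from one member $g$ of this pair, so $\operatorname{osc}_{E_j}(f-g)\ge A/2$. By Lemma 1(b), there is a constant $r$ such that

$$\sigma(f,g)\le j'=\min(j+r,e).$$

The subcollection has diameter at most $3A$ on $E_{j-1}$. It therefore splits into at most $C$ parts of diameter at most one on $E_{j'}$. Within a part, $\sigma>j'$, so every $f$ has lost one of its values. The induction hypothesis applies to each part with $b-1$. $\square$

### A.3 Peaks

From now on, $\lambda$ and $\mu$ are integer powers of two. An arc is a *$\mu$-peak* if $|M|\ge\mu$ and $M^*\le4\mu$.

Select a separated collection $\mathcal P_\mu$ of $\mu$-peaks greedily, from long intervals to short ones, making it maximal at each length. It is countable by Lemma 1(c). Every $\mu$-peak $(J,f)$ then satisfies $J\subset I$ and $\|f-g\|_J\le3A$ for some $(I,g)\in\mathcal P_\mu$. Let

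$$L(\mu)=\sum_{(I,g)\in\mathcal P_\mu}|I|.$$

Fix $\lambda$. For $\mu>\lambda$, put $\rho_\mu=(\mu/\lambda)^{8k}$ and $R_\mu=C_0\rho_\mu^{k+1}$, where $C_0$ is a large constant. For $(I,g)\in\mathcal P_\mu$, let $\hat I$ be the ancestor of $I$ of length $\min(1,\rho_\mu|I|)$.

**Lemma 5.** *If $M^*(J,f)\ge4\lambda$, there are $\mu>M^*(J,f)/4$ and $(I,g)\in\mathcal P_\mu$ with $J\subset\hat I$ and $\|f-g\|_J\le R_\mu$.*

**Proof.** Let $v=(J,f)$. Choose $v'=(J',f')$ with $|M(v')|\ge\frac12\nu(v,v')^\alpha M^*(v)$, and choose $\mu$ with $\mu\le|M(v')|<2\mu$. Then $\mu>M^*(v)/4$ and $\nu(v,v')\le\rho_\mu$. By (6), $M^*(v')\le2|M(v')|$, so $v'$ is a $\mu$-peak.

Take $(I,g)\in\mathcal P_\mu$ with $J'\subset I$ and $\|f'-g\|_{J'}\le3A$. Since $|J|\le\rho_\mu|J'|$, we have $J\subset\hat I$. Lemma 1(b) gives $\|f-g\|_J\le C\rho_\mu^k(\rho_\mu+3A)\le R_\mu$. $\square$

### A.4 The Total Length of the Peaks

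**Proposition.** *There is a finite $p$, depending only on the family, such that*
$$\sum_\lambda\lambda^pL(\lambda)\le C\iint|G|^p.$$

**Proof.** Let

$$W(\lambda)=\int_0^1\#\Big\{j\in\mathbb Z:\max_{[j,j+1]}|G(x,\cdot)|\ge\lambda/2\Big\}\,dx.$$

We first show that

$$L(\lambda)\le CW(\lambda)+C_1\sum_{\mu>\lambda}(\mu/\lambda)^{C_1}L(\mu).\tag{7}$$

*Step 1: Stopping.* Fix $(I_f,f)\in\mathcal P_\lambda$. Suppose $M(I_f,f)\ge\lambda$; for a negative peak, reverse the sign of $M$ in this step.

Given $x\in I_f$, descend through the intervals containing $x$. Stop at the first interval $J_f(x)$, if there is one, where $M(\cdot,f)<\lambda/2$ or $M^*(\cdot,f)>8\lambda$. Call $x$ *faded* if the first inequality holds there. By (6), $M^*\le16\lambda$ on every interval visited, including the last.

Decompose the integral over $I_f$ into the stopping intervals and the unstopped set. This gives

$$\lambda|I_f|\le\tfrac\lambda2|I_f|+16\lambda\,|\{x\text{ not faded}\}|.$$

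So the unfaded points have measure at least $|I_f|/32$. For these points, every arc visited is $\lambda$-sharp.

By Lemma 2 with $H=16\lambda$, the number of visited intervals with $\beta(\cdot,f)\ge c_1\lambda$ has mean at most $C$. Hence there are a constant $b$ and a set $\Gamma_f$ of unfaded points, with $|\Gamma_f|\ge|I_f|/64$, on which this number is at most $b$. Thus

$$L(\lambda)\le64\int_0^1\#\{(I_f,f)\in\mathcal P_\lambda:x\in\Gamma_f\}\,dx.\tag{8}$$

*Step 2: Arcs which never stop.* For almost every $x$, such arcs have $|G(x,f(x))|\ge\lambda/2$. Group them by the value of $\lfloor2f(x)\rfloor$. Any finite part of a group has diameter at most one on a small enough interval containing $x$. By Lemma 4, each group has at most $C^b$ members. These arcs contribute at most $CW(\lambda)$ to (8).

*Step 3: Assignment to a higher peak.* An unfaded stopping interval $J_f$ has $M^*(J_f,f)>8\lambda$. By Lemma 5, there are $\mu>\lambda$ and $(I,g)\in\mathcal P_\mu$ with

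$$J_f\subset\hat I,\qquad\|f-g\|_{J_f}\le2R_\mu.\tag{9}$$

Assign $(J_f,f)$ to a peak satisfying (9) with $\mu$ as large as possible. A largest $\mu$ exists because $G$ is bounded.

We claim that

$$J_f\in\mathcal T(\hat I,g,4\mu).\tag{10}$$

Otherwise, $M^*(J,g)>4\mu$ for some $J_f\subset J\subset\hat I$. Lemma 5 then gives $\mu'>\mu$ and $(I',g')\in\mathcal P_{\mu'}$ with $J\subset\hat I'$ and $\|g-g'\|_J\le R_{\mu'}$. It follows that

$$\|f-g'\|_{J_f}\le2R_\mu+R_{\mu'}\le2R_{\mu'},$$

contradicting the maximality of $\mu$.

*Step 4: Counting the arcs assigned to one peak.* Fix $(I,g)\in\mathcal P_\mu$ and $x\in\hat I$, and write $R=R_\mu$. We count the $(I_f,f)$ for which $x\in\Gamma_f$ and $(J_f(x),f)$ is assigned to $(I,g)$.

Let $E_f$ be the smallest interval $E\supset J_f(x)$ such that

$$\operatorname{osc}_E(f-g)\ge A,\quad\text{or}\quad E=\hat I,\quad\text{or}\quad E=I_f.$$

Then $E_f\subset I_f\cap\hat I$ and $\|f-g\|_{E_f}\le CR$. The last bound is (9) if $E_f=J_f(x)$. Otherwise the norm is at most $2R+A$ on the half of $E_f$ containing $x$, and Lemma 1(b) applies.

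First consider arcs with $E_f=I_f$ and $\operatorname{osc}_{I_f}(f-g)<A$. Two of them whose values at $x$ differ by at most one would be within $1+2A\le3A$ on the shorter interval, contrary to separation. Since $|f(x)-g(x)|\le2R$, there are at most $CR$ such arcs.

For every other arc, either $E_f=\hat I$ or, by Lemma 3 and (10),

$$E_f\in\mathcal T(\hat I,g,4\mu)\quad\text{and}\quad\beta(E_f,g)\ge c\lambda R^{-2}.\tag{11}$$

The arcs with a given $E_f=E$ split into at most $CR^{k+1}$ groups of diameter at most one on $E$. Since $E\supset J_f(x)$ and $x\in\Gamma_f$, Lemma 4 bounds each group by $C^b$.

The total count at $x$ is therefore at most $CR^{k+1}(1+\zeta(x))$, where $\zeta(x)$ is the number of intervals which contain $x$ and satisfy (11). By Lemma 2,

$$\int_{\hat I}\zeta\le CR^4(\mu/\lambda)^2|\hat I|.$$

Since $|\hat I|\le\rho_\mu|I|$, the peak $(I,g)$ contributes at most $C(\mu/\lambda)^C|I|$ to (8). This proves (7).

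*Step 5: Summation.* Choose $p>1$ so large that $C_1\sum_{i\ge1}2^{-(p-C_1)i}\le1/2$. We may assume $G\in L^p$. From $G=G*\chi'$ and Hölder's inequality,

$$\sum_\lambda\lambda^pW(\lambda)\le C\int_0^1\sum_j\max_{[j,j+1]}|G(x,\cdot)|^p\,dx\le C\iint|G|^p.$$

We have $L(\lambda)=0$ for $\lambda>\sup|G|$, so (7) shows by downward induction that every $L(\lambda)$ is finite. Multiply (7) by $\lambda^p$ and sum over $\lambda\ge\lambda_0$. The last term is at most half of the left side and can be absorbed. Let $\lambda_0\to0$. $\square$

### A.5 Proof of Theorem 3

Put

$$\tilde F(x,y)=\frac1{2s}\int_{-s}^sF^{2s}(x,y+t)\,dt.$$

Then $\tilde F\ge F^s$ and $|\tilde F|\le1$. Moreover, $\tilde F$ is $(1/s)$-Lipschitz in $y$ and vanishes for $y\notin[-1,n+1]$.

Choose a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_r(y)=r\psi(ry)$; all convolutions are in $y$. The Lipschitz bound gives

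$$|\tilde F-\tilde F*\psi_r|\le C/(sr).$$

By (1) and integration by parts, $|F*\psi_r|\le Cwr$. The function $F^{2s}-F$ is bounded by 2 and supported within $2s$ of the integers. Since $\tilde F$ is an average of translates of $F^{2s}$,

$$|\tilde F*\psi_r|\le C(wr+s)\qquad(r\le1).$$

The constants in these two estimates are absolute. We can therefore fix $c_0$, and choose powers of two $r_0\asymp1/\kappa$ and $r_1\asymp\varepsilon^{-2}$, so that

$$\Big|\tilde F-\sum_{r_0\le r<r_1}G_r\Big|\le\frac\varepsilon2,\qquad G_r=\tilde F*(\psi_{2r}-\psi_r).$$

The sum runs over at most $C\log\kappa$ powers of two. Hence there is a power of two $\lambda\asymp\kappa^{-2}$ such that every arc with $M_{F^s}\ge\varepsilon$ has $M_{G_r}\ge4\lambda$ for some $r$.

For each $r$, apply Sections A.2–A.4 to the function $G(x,y)=G_r(x,y/r)$ and the family $r\mathcal F$. This function has the required spectrum, and it satisfies $|G|\le C$ and $\iint|G|^p\le Crn$. Only levels $\lambda<\mu\le C$ occur in Lemma 5, so $\rho_\mu$ and $R_\mu/r$ are at most $\kappa^C$.

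Let $\mathcal C$ consist of the arcs $(\hat I,g/r)$, for all $r$, all $\mu>\lambda$, and all $(I,g)\in\mathcal P_\mu$. Lemma 5 gives the covering property. By the Proposition, the total length of $\mathcal C$ is at most

$$\sum_r\sum_{\mu>\lambda}\rho_\mu L(\mu)\le\sum_r\kappa^C\lambda^{-p}\,rn\le\kappa^Cn.\qquad\square$$

## REFERENCES

[1] Y. Amit, D. Geman, and X. Fan, "A Coarse-to-Fine Strategy for Multiclass Shape Detection," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 26, 2004.

[2] E. Arias-Castro, D.L. Donoho, and X. Huo, "Adaptive Multiscale Detection of Filamentary Structures in a Background of Uniform Random Points," *Annals of Statistics*, vol. 34, 2006.

[3] S. Arora and S. Khot, "Fitting Algebraic Curves to Noisy Data," *J. Computer and System Sciences*, vol. 67, 2003.

[4] D.H. Ballard, "Generalizing the Hough Transform to Detect Arbitrary Shapes," *Pattern Recognition*, vol. 13, 1981.

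[5] G. Blanchard and D. Geman, "Hierarchical Testing Designs for Pattern Recognition," *Annals of Statistics*, vol. 33, 2005.

[6] M.L. Brady, "A Fast Discrete Approximation Algorithm for the Radon Transform," *SIAM J. Computing*, vol. 27, 1998.

[7] A. Brandt and J. Dym, "Fast Calculation of Multiple Line Integrals," *SIAM J. Scientific Computing*, vol. 20, 1999.

[8] T.M. Breuel, "Fast Recognition Using Adaptive Subdivisions of Transformation Space," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, 1992.

[9] D.L. Burkholder and R.F. Gundy, "Extrapolation and Interpolation of Quasi-Linear Operators on Martingales," *Acta Mathematica*, vol. 124, 1970.

[10] A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and Sublevel Set Estimates," *J. Am. Math. Soc.*, vol. 12, 1999.

[11] M. Chen, S. Guo, and T. Yang, "A Multi-Parameter Cinematic Curvature," arXiv:2306.01606.

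[12] R.O. Duda and P.E. Hart, "Use of the Hough Transformation to Detect Lines and Curves in Pictures," *Comm. ACM*, vol. 15, 1972.

[13] F. Fleuret and D. Geman, "Coarse-to-Fine Face Detection," *Int'l J. Computer Vision*, vol. 41, 2001.

[14] J.-P. Françoise and Y. Yomdin, "Bernstein Inequalities and Applications to Analytic Geometry and Differential Equations," *J. Functional Analysis*, vol. 146, 1997.

[15] S. Gan, S. Guo, and H. Wang, "A Restricted Projection Problem for Fractal Sets in $\mathbb R^n$," arXiv:2211.09508.

[16] P.W. Jones, "Lipschitz and Bi-Lipschitz Functions," *Revista Matemática Iberoamericana*, vol. 4, 1988.

[17] E. Kushilevitz and Y. Mansour, "Learning Decision Trees Using the Fourier Spectrum," *SIAM J. Computing*, vol. 22, 1993.

[18] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, and R. Basri, "On Detection of Faint Edges in Noisy Images," arXiv:1706.07717.

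[19] J. Peetre, "On Spaces of Triebel–Lizorkin Type," *Arkiv för Matematik*, vol. 13, 1975.

[20] T. Wolff, "Local Smoothing Type Estimates on $L^p$ for Large $p$," *Geometric and Functional Analysis*, vol. 10, 2000.

[21] J. Zahl, "On Maximal Functions Associated to Families of Curves in the Plane," arXiv:2307.05894.
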